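\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand\rmS{\mathrm{S}}
\newcommand\rmK{\mathrm{K}}
\newcommand\rmI{\mathrm{I}}
\newcommand\rmR{\mathrm{R}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cE{\mathcal{E}}
\newcommand\bLambda{\mathbf{\Lambda}}
\newcommand\bv{\mathbf{v}}
\newcommand\TV{\mathrm{TV}}
\allowdisplaybreaks

\title{\LARGE \bf
Limits of Rumor Regulation via Stackelberg Graphon Games:\\
A Short-Horizon Existence Threshold and a Chattering Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the single principal in the rumor propagation model of Liu and Dayan{\i}kl{\i} has an optimal bounded Lipschitz policy, that is, a Stackelberg graphon game equilibrium (SGGE). We work on short horizons $T$ with a non-binding cap on communication, where the agents' equilibrium is unique. On every graphon, a unique SGGE exists if the regulation cost $c$ is at least a constant times $T^2$. If the reward has a nonzero first-order effect, we find the existence threshold $c=\gamma^*T^2+O(T^3)$, where $\gamma^*\ge0$ is explicit and is positive on a nonempty open set of models. We then give an example on the complete graph in which, for small $T$ and small $c/T^2$, not even a measurable policy is optimal, because the reward has to be switched on and off ever faster. In this example the best $L$-Lipschitz policy loses $\Theta(L^{-2/3})$ as $L\to\infty$.
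\end{abstract}

\section{Introduction}
A regulator who pays people to spread a message changes their behavior twice. Those who hold the message talk more while the payment lasts, and people adjust their contacts beforehand in order to qualify for it. Before computing the best schedule of payments, one would like to know that there is a best schedule.

Mean field games~\cite{LL} and graphon games~\cite{CH} describe such strategic populations. Finite state graphon games were developed in~\cite{ACDL} and applied to rumors in~\cite{LD25}. Liu and Dayan{\i}kl{\i}~\cite{LD} add a principal with two instruments, a reward $\phi$ for spreading her preferred news and a direct conversion rate $\psi$, both at a quadratic cost. For each fixed bounded Lipschitz policy, their Theorem~2 gives a solution of the agents' forward-backward ordinary differential equation (FBODE) system when
\begin{equation}\label{eq:short}
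T\bar\beta\Big[\tfrac12\big((\bar A-1)^2\vee1\big)+\bar\phi\bar A\Big]<1,
\end{equation}
where $\bar\beta$, $\bar A$ and $\bar\phi$ bound the meeting rates, the actions and the reward. They define the Stackelberg graphon game equilibrium (SGGE), optimize numerically over constant policies, and leave existence and uniqueness at the principal's level to future work.

For Stackelberg mean field games, Djete~\cite{Djete} obtains optimal contracts in a diffusion model by methods inspired by relaxed control. Guo, Hu and Zhang~\cite{GHZ} show that the value of a leader who faces the worst follower equilibrium can be discontinuous in the model. Neither work covers the game of~\cite{LD}. The obstruction found here occurs even though the followers' response is unique and Lipschitz in the policy.

Chattering is classical in optimal control~\cite{Warga}. In advertising it goes back to Sasieni~\cite{Sasieni}, where it results from an assumed nonconcave response function; see also~\cite{Feinberg}. In our setting the equilibrium itself produces the nonconcavity. For instance, an agent who responds optimally to the reward $\phi$ earns $\phi+\phi^2/2$ per unit time to leading order, and the quadratic term competes with the principal's quadratic cost. Upper bounds on the error of approximating chattering or relaxed controls appear in~\cite{CGPT,KMU}. The balance between transition layers and oscillation period behind our exponent $2/3$ is the one in M\"uller's work on microstructure~\cite{Muller}. We also borrow the change of variable of Modica and Mortola~\cite{MM} and the idea of matching moments of a control on a time grid (see, e.g.,~\cite{Veliov}).

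We make three contributions. All concern one principal, sufficiently short horizons and $\bar A>1+\bar\phi$. First, we prove that a unique SGGE exists on every graphon when the regulation cost satisfies $c\ge CT^2$ (Theorem~\ref{thm:exist}). Second, we show how far existence extends. For fixed data in which the reward has a nonzero first-order effect, an SGGE exists above an explicit threshold $\gamma^*T^2$ and fails to exist below it, up to an error $O(T^3)$ (Theorem~\ref{thm:threshold}). Third, we construct an example with small $c/T^2$ in which allowing all measurable policies does not restore existence (Theorem~\ref{thm:chatter}). Fixing a Lipschitz constant $L$ does restore it, at a loss of exact order $L^{-2/3}$ (Theorem~\ref{thm:loss}). Hence neither~\eqref{eq:short} nor any other short-time condition that ignores $c$ can guarantee an SGGE in the class of all bounded Lipschitz policies.

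Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} relaxes the principal's problem and derives the threshold. Section~\ref{sec:example} contains the example and the lower bounds, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the Appendix.

\section{Single-Principal Model}\label{sec:model}
The model is that of~\cite[Section~II]{LD}.

\subsection{Minor Agents' Model}
\textbf{States and transitions.} Each agent $x\in[0,1]$ is uninformed ($\rmS$), spreading the preferred news ($\rmK$), spreading the other news ($\rmI$), or uninterested ($\rmR$). At communication level $\alpha\in[0,\bar A]$ she jumps with rates
\begin{align*}
\rmS\to\rmK&:\ \beta_\rmS\alpha Z_\rmK+\psi, & \rmS\to\rmI&:\ \beta_\rmS\alpha Z_\rmI,\\
\rmI\to\rmK&:\ \beta_\rmI\alpha Z_\rmK+\psi, & \rmK\to\rmI&:\ \beta_\rmK\alpha Z_\rmI,
\end{align*}
and with rates $\mu_\rmK,\mu_\rmI,\eta$ along $\rmK\to\rmR$, $\rmI\to\rmR$, $\rmR\to\rmS$. We write $Q(\alpha)$ for the rate matrix whose row $e$ uses the level $\alpha_e$.

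\textbf{Game setup.} Let $w:[0,1]^2\to[0,1]$ be symmetric and Borel, and put $(Wk)^x=\int_0^1 w(x,y)k^y\,dy$. A Borel profile $\alpha^x_e(t)$ and a Borel family of initial laws $p_0^x$ determine state laws $p^x(t)$ and aggregates
\[
Z_e(t)=W\big(\alpha_e(t)p_e(t)\big),\qquad e\in\{\rmK,\rmI\}.
\]
An agent pays $f(e,\alpha)=\frac12(1-\alpha)^2-\phi\alpha\mathbf 1_{\{e=\rmK\}}$ per unit time on $[0,T]$. The profile is a \emph{graphon game Nash equilibrium} (GGNE) if each $\alpha^x$ minimizes the expected cost of agent $x$ given $Z^x$. We call $w$, $p_0$ and the six rates the \emph{data}.

\subsection{Principal's Problem}
A \emph{measurable policy} is a Borel map $\lambda=(\phi,\psi)$ from $[0,T]$ to $[0,\bar\phi]\times[0,\bar\psi]$. Let $\bLambda_L$ be the set of policies with $L$-Lipschitz components. Then $\bLambda=\bigcup_L\bLambda_L$ is the class of~\cite[Assumption~1(ii)]{LD}. For a regulation cost $c>0$, the principal pays
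\[
\cJ_0(\lambda)=\int_0^T\Big[c(\phi^2+\psi^2)-\int_0^1(p_\rmK^x-p_\rmI^x)\,dx\Big]dt,
\]
where $p$ is the GGNE flow. Lemma~\ref{lem:ggne} shows that this is well defined on short horizons.

\begin{define}
An SGGE is a minimizer of $\cJ_0$ over $\bLambda$. We put $\cJ^*=\inf_{\bLambda}\cJ_0$ and call $\cE(\lambda)=\cJ_0(\lambda)-\cJ^*$ the \emph{loss} of a measurable policy $\lambda$.
\end{define}

By Lemma~\ref{lem:relax} below, the infimum is the same over continuous policies and over measurable policies. Our existence, uniqueness and nonexistence statements all remain true if $\bLambda$ is replaced by the continuous policies.

\section{Main Theoretical Results}\label{sec:theory}
\begin{assumption}\label{assu}
The rates satisfy $\beta_e\in[0,\bar\beta]$, $\mu_e\in(0,\bar\mu]$ and $\eta\in[0,\bar\eta]$. Moreover, $\bar\phi>0$, $\bar\psi\ge0$ and $\bar A>1+\bar\phi$.
\end{assumption}

This assumption is in force throughout. Its last inequality keeps the controls of~\cite[Theorem~1]{LD}, which take the value $1+\phi(T)$ in state $\rmK$ at time $T$, inside the action set. We call the six barred constants the \emph{bounds}. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the bounds, and $T$ is smaller than a positive constant depending only on them.

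\subsection{The Relaxed Problem}
Let $\mathbb B$ be the Banach space of bounded Borel maps $X=(p,u):[0,1]\to\mathbb R^4\times\mathbb R^4$ with the supremum norm, and let $X_0=(p_0,0)$. The FBODE system of~\cite{LD} is
\begin{equation}\label{eq:fbode}
\dot p=pQ(\theta),\qquad \dot u_e=-f(e,\theta_e)-(Q(\theta)u)_e,
\end{equation}
with $p(0)=p_0$, $u(T)=0$, $\theta_\rmR=1$ and
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta_\rmS&=1+\beta_\rmS Z_\rmK(u_\rmS-u_\rmK)+\beta_\rmS Z_\rmI(u_\rmS-u_\rmI),\\
\theta_\rmK&=1+\phi+\beta_\rmK Z_\rmI(u_\rmK-u_\rmI),\\
\theta_\rmI&=1+\beta_\rmI Z_\rmK(u_\rmI-u_\rmK),\qquad Z_e=W(\theta_ep_e).
\end{aligned}
\end{equation}
Eliminating $\theta$ from~\eqref{eq:theta} leaves the linear equation
\[
(\mathrm{Id}-\mathcal M(X))Z=\big((1+\phi)Wp_\rmK,\,Wp_\rmI\big),
\]
where $\mathcal M(X)$ is bilinear in $(p,u)$ and independent of the policy. We solve it by a Neumann series on a closed ball $\mathcal B$ around $X_0$ whose radius depends only on the bounds. There $Z$ and $\theta$ are analytic in $X$ and affine in $\phi$, and $0<\theta_e<\bar A$. The right-hand side of~\eqref{eq:fbode} therefore has the form
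\[
F_0(X)+\phi F_1(X)+\phi^2F_2(X)+\psi F_3(X).
\]
The fields $F_j=(F_j^p,F_j^u)$ and their first two derivatives are bounded by $C$ on $\mathcal B$, and they are Lipschitz in $X$ and in the data.

Let $\bv\in\mathbb B$ have $u_\rmK\equiv-1$ and all other components zero. Moving along $\bv$ makes state $\rmK$ more valuable to every agent. At $u=0$, the derivative $\dot p$ is affine in $\phi$, we have $\dot u_\rmK=\phi+\phi^2/2$, and the other $\dot u_e$ vanish. Thus
\begin{equation}\label{eq:uzero}
F_0^u=F_3^u=0,\quad (0,F_1^u)=-\bv,\quad F_2=-\tfrac12\bv
\end{equation}
at every point of $\mathcal B$ with $u=0$.

A \emph{relaxed policy} is a measurable map $\nu=(\phi,\chi,\psi)$ from $[0,T]$ to the compact convex set
\[
\phi^2\le\chi\le\bar\phi\phi,\qquad 0\le\psi\le\bar\psi.
\]
A measurable policy corresponds to $\chi=\phi^2$. The other extreme, $\chi=\bar\phi\phi$, represents infinitely fast switching between $0$ and $\bar\phi$. Put $F_\nu=F_0+\phi F_1+\chi F_2+\psi F_3$ and $\ell X=\int_0^1(p_\rmK-p_\rmI)\,dx$. The state $X(t)\in\mathcal B$ and the adjoint $Y(t)=(Y^p,Y^u)\in\mathbb B^*$ of $\nu$ are defined by
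\begin{gather}
\dot X=F_\nu(X),\quad p(0)=p_0,\quad u(T)=0,\label{eq:X}\\
\dot Y=-\ell-Y\,DF_\nu(X),\quad Y^p(T)=0,\ Y^u(0)=0.\label{eq:Y}
\end{gather}

\begin{lemma}[Agents' response]\label{lem:ggne}
For every relaxed policy,~\eqref{eq:X} and~\eqref{eq:Y} have unique solutions, and $X-X_0$ and $Y$ are $O(T)$. Every measurable policy has a GGNE, and all its GGNEs have the flow $p$ given by~\eqref{eq:X}.
\end{lemma}

We extend $\cJ_0$ to relaxed policies by
\[
\cJ(\nu)=\int_0^T\big[c(\chi+\psi^2)-\ell X\big]dt.
\]
The \emph{switching functions} of $\nu$ are $\sigma_j=Y F_j(X)$, $j=1,2,3$. They are Lipschitz in time. Weak convergence of policies is meant in $L^2$.

\begin{lemma}[Relaxation]\label{lem:relax}
\begin{itemize}
\item[(a)] If $\nu_n\rightharpoonup\nu$, then the states, adjoints and switching functions converge uniformly.
\item[(b)] For relaxed policies $\nu,\nu'$ we have $\|\sigma_j-\sigma_j'\|_\infty\le CT\|\nu-\nu'\|_{L^1}$.
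\item[(c)] Along $\nu^r=\nu+r(\nu'-\nu)$, the derivative $-\frac{d}{dr}\cJ(\nu^r)$ equals
\begin{equation}\label{eq:grad}
\int_0^T(\sigma_1^r,\ \sigma_2^r-c,\ \sigma_3^r-2c\psi^r)\cdot(\nu'-\nu)\,dt.
\end{equation}
\item[(d)] The minimum of $\cJ$ is attained and equals $\cJ^*$. For every minimizer and a.e.\ $t$, the value $\psi$ is the projection of $\sigma_3/(2c)$ on $[0,\bar\psi]$, and $(\phi,\chi)$ solves
\begin{equation}\label{eq:max}
\max_{\phi^2\le\chi\le\bar\phi\phi}\ \sigma_1\phi+(\sigma_2-c)\chi.
\end{equation}
\end{itemize}
\end{lemma}

In particular an optimal $\psi$ is Lipschitz, so only the reward can obstruct existence. Where $\sigma_2>c$, condition~\eqref{eq:max} forces $\chi=\bar\phi\phi$, with $\phi=\bar\phi$ on $\{\Sigma>0\}$ and $\phi=0$ on $\{\Sigma<0\}$. Here
\[
\Sigma:=\sigma_1+\bar\phi(\sigma_2-c)=YH(X)-c\bar\phi,\quad H:=F_1+\bar\phi F_2.
\]
Write $[F,G]=DG\,F-DF\,G$. For any relaxed policy and any smooth field $G$, equations~\eqref{eq:X} and~\eqref{eq:Y} give
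\begin{equation}\label{eq:bracket}
\tfrac{d}{dt}\,YG(X)=-\ell G(X)+Y[F_\nu,G](X).
\end{equation}

We next expand the switching functions. Set $m_j=\ell F_j$, $g=m_1(X_0)$, $q_j=Dm_j(X_0)\bv$, and
\begin{align*}
V(t)&=\int_t^T\big(\phi+\tfrac12\chi\big)\,dt',\\
U(t)&=\int_0^t(T-t')(q_0+q_1\phi+q_2\chi)\,dt'.
\end{align*}

\begin{lemma}[Expansion]\label{lem:expand}
For every relaxed policy and every $t\in[0,T]$,
\begin{align*}
\sigma_1&=(T-t)(g+O(T))+U+O(T^3),\\
\sigma_2&=q_2(T-t)V+\tfrac12U+O(T^3),\\
\sigma_3&=(T-t)m_3(X_0)+O(T^2).
\end{align*}
\end{lemma}

\begin{proof}
Insert $X=X_0+O(T)$ and $Y=O(T)$ in the right-hand sides of~\eqref{eq:X} and~\eqref{eq:Y}, and use~\eqref{eq:uzero}. This gives
\begin{gather}
X(t)=X_0+\Big(\int_0^tF^p_\nu(X_0),\,0\Big)+V\bv+O(T^2),\label{eq:Xexp}\\
Y^p=(T-t)(\ell+O(T)),\qquad Y^u=O(T^2).\label{eq:Yexp}
\end{gather}
We have $\ell\bv=0$ and $Y(0)\bv=0$. Also $q_3=0$, since $F_3^p$ does not depend on $u$. Hence
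\[
Y(t)\bv=-\int_0^tY\,DF_\nu(X)\bv=-U(t)+O(T^3).
\]
By~\eqref{eq:uzero}, the terms $Y^uF_j^u(X)$ for $j=1,2,3$ are therefore $U$, $U/2$ and $0$, up to $O(T^3)$. For $j=1,3$, the terms $Y^pF_j^p(X)$ follow from~\eqref{eq:Yexp}. Finally, $F_2^p$ vanishes on $\{u=0\}$, so~\eqref{eq:Xexp} gives $F_2^p(X)=V\,DF_2^p(X_0)\bv+O(T^2)$. Thus $Y^pF_2^p(X)=q_2(T-t)V+O(T^3)$.
\end{proof}

The numbers $g$ and $q_0$ are explicit. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. By the symmetry of $w$,
\begin{equation}\label{eq:m}
\begin{aligned}
&m_0+\phi m_1+\phi^2m_2+\psi m_3\\
&\quad=\beta_\rmS\langle\theta_\rmS p_\rmS,Z_\rmK-Z_\rmI\rangle
+2(\beta_\rmI-\beta_\rmK)\langle\theta_\rmI p_\rmI,Z_\rmK\rangle\\
&\qquad+\langle\psi(p_\rmS+2p_\rmI)-\mu_\rmK p_\rmK+\mu_\rmI p_\rmI,1\rangle.
\end{aligned}
\end{equation}
Denote the $\rmS,\rmK,\rmI$ components of $p_0$ by $s_0,k_0,i_0$. At $X_0$ and $\phi=0$, the derivatives of $\theta_\rmS,\theta_\rmK,\theta_\rmI$ along $\bv$ are $\beta_\rmS Wk_0$, $-\beta_\rmK Wi_0$ and $\beta_\rmI Wk_0$. It follows that
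\begin{align*}
g&=\langle\beta_\rmS s_0+2(\beta_\rmI-\beta_\rmK)i_0,\,Wk_0\rangle,\\
q_0&=\beta_\rmS^2\langle s_0Wk_0,\,Wk_0-Wi_0\rangle\\
&\quad-\beta_\rmS\langle Ws_0,\,\beta_\rmK k_0Wi_0+\beta_\rmI i_0Wk_0\rangle\\
&\quad+2(\beta_\rmI-\beta_\rmK)\big(\beta_\rmI\langle i_0,(Wk_0)^2\rangle-\beta_\rmK\langle k_0,(Wi_0)^2\rangle\big).
\end{align*}
Thus $g$ measures how a \emph{current} reward changes the growth of the principal's lead $\ell X$, and $q_0$ does the same for a \emph{promised} reward.

\subsection{The Existence Threshold}
\begin{theorem}[Expensive regulation]\label{thm:exist}
Under Assumption~\ref{assu}, there are $T_0,C_0>0$, depending only on the bounds, such that exactly one SGGE exists whenever $T\le T_0$ and $c\ge C_0T^2$.
\end{theorem}

\begin{proof}
Take a relaxed minimizer. At times when $\sigma_1>0$ or $\sigma_2<c$, problem~\eqref{eq:max} has the unique solution
\begin{equation}\label{eq:feedback}
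\phi=\frac{\max\{\sigma_1,0\}}{\max\{\sigma_1/\bar\phi,\ 2(c-\sigma_2)\}},\qquad\chi=\phi^2.
\end{equation}
This function is Lipschitz on any compact interval of such times. By Lemma~\ref{lem:expand}, $|\sigma_2|\le CT^2$. So for $C_0>C$ the minimizer belongs to $\bLambda$ and is an SGGE.

Conversely, every SGGE is a relaxed minimizer. The first-order condition for~\eqref{eq:max} along $\chi=\phi^2$ shows that $\lambda$ is the projection of $(\sigma_1+2\sigma_2\phi,\sigma_3)/(2c)$ on $[0,\bar\phi]\times[0,\bar\psi]$. For two SGGEs, Lemma~\ref{lem:relax}(b) then gives
\[
\|\lambda-\lambda'\|_\infty\le(CT^2/c)\,\|\lambda-\lambda'\|_\infty .
\]
They coincide if $C_0$ is large.
\end{proof}

For cheaper regulation, the relevant constant is
\[
\gamma^*=\begin{cases}q_0/4&\text{if }g<0<q_0,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Threshold]\label{thm:threshold}
Under Assumption~\ref{assu}, fix data with $g\ne0$. There are $T_1,C_1>0$, depending on the data and the bounds, such that the following holds for $T\le T_1$.
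\begin{itemize}
\item[(i)] If $c\ge\gamma^*T^2+C_1T^3$, an SGGE exists.
\item[(ii)] If $0<c\le\gamma^*T^2-C_1T^3$, no continuous policy attains $\cJ^*$. Optimal measurable policies exist. Up to a null set, each of their rewards is a step function with a single jump, from $0$ to $\bar\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may depend on the data, but not on $c$. Take a relaxed minimizer. By Lemma~\ref{lem:expand} there is a constant $M$ such that, on $[0,T-MT^2]$, the function $\sigma_1$ has the sign of $g$ and $|\sigma_1|>\bar\phi|\sigma_2|$. On the final window $J=[T-MT^2,T]$ we have $(T-t)V=O(T^4)$, so $\sigma_2=U/2+O(T^3)$.

\textbf{Case $g>0$.} On $J$ we have $\sigma_1\ge2\sigma_2-CT^3$. If $c\ge CT^3$, then at every $t\in[0,T]$ either $\sigma_1>0$ or $\sigma_2<c$. By~\eqref{eq:feedback}, the minimizer is an SGGE.

\textbf{Case $g<0$.} The objective in~\eqref{eq:max} is at most $(\sigma_1+\bar\phi|\sigma_2|)\phi$, so $\phi=\chi=0$ before $J$. Consequently, on $J$,
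\[
U=\tfrac12q_0T^2+O(T^4),\qquad \sigma_2=\tfrac14q_0T^2+O(T^3).
\]
Choose $C_1$ larger than the constant in the last error term. Under (i), $\sigma_2<c$ on $J$. Formula~\eqref{eq:feedback} applies on $J$ and gives $\phi=0$ at its left end. Hence the minimizer is an SGGE.

Under (ii), $q_0>0$ and $\sigma_2>c$ on $J$, so the sign of $\Sigma$ determines the reward there. The function $\Sigma$ is negative at the left end of $J$, and
\[
\Sigma(T)>\sigma_1(T)=\tfrac12q_0T^2+O(T^3)>0.
\]
Since $\ell H(X_0)=g$, identity~\eqref{eq:bracket} gives $\dot\Sigma=-g+O(T)>0$. Therefore $\phi=\bar\phi\mathbf 1_{[t_*,T]}$ and $\chi=\phi^2$ for some $t_*\in(0,T)$. This describes every relaxed minimizer, and every policy attaining $\cJ^*$ is one.
\end{proof}

\begin{remark}
The condition $g<0<q_0$ is open in the data. It holds, for instance, if $w\equiv1$, $k_0=i_0=\frac12$ and $\beta_\rmK>\beta_\rmI$. Then $g=(\beta_\rmI-\beta_\rmK)/2$ and $q_0=(\beta_\rmK-\beta_\rmI)^2/4$, so the threshold is
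\[
c=(\beta_\rmK-\beta_\rmI)^2T^2/16+O(T^3).
\]
In particular, the power $T^2$ in Theorem~\ref{thm:exist} is optimal.
\end{remark}

\section{A Chattering Example}\label{sec:example}
The failure in Theorem~\ref{thm:threshold} is repaired by allowing one jump. We now give data for which no class of measurable policies containing $\bLambda$ has a minimizer:
\begin{equation}\label{eq:data}
\begin{gathered}
w\equiv1,\qquad p_0=(0.96,\ 0.02,\ 0.02,\ 0),\\
\beta_\rmS=1,\quad\beta_\rmK=24,\quad\beta_\rmI=0,\\
\mu_\rmK=\mu_\rmI=1.8,\qquad\eta=0.
\end{gathered}
\end{equation}
The states are ordered $\rmS,\rmK,\rmI,\rmR$. In this section $\bar\phi=4$ and $\bar\beta=\bar\mu=\bar\eta=25$, while $\bar A>5$ and $\bar\psi\ge0$ are arbitrary and fixed. A reward makes the agents in $\rmK$ recruit more uninformed agents, and it also exposes them more to the other news. In~\eqref{eq:data} the two effects cancel at time $0$, so $g=0$.

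\subsection{Nonexistence}
\begin{theorem}[No optimal policy]\label{thm:chatter}
There is $\delta>0$ with the following property. Suppose that $0<T\le\delta$, that $0<c\le\delta T^2$, and that the data are within $\delta T$ of~\eqref{eq:data} in the supremum norm. Then~\eqref{eq:short} holds and every measurable policy has a unique GGNE flow, but no measurable policy attains $\cJ^*$.

More precisely, every relaxed minimizer has $\sigma_2>c$ on $[0,T]$, and it has a compact interval $J$ of positive length on which $\Sigma=0$, $\sigma_3>2c\bar\psi$ and, almost everywhere, $|\phi-2|\le\frac14$.
\end{theorem}

\begin{proof}
For small $\delta$, condition~\eqref{eq:short} holds and Lemma~\ref{lem:ggne} applies. The last assertion gives $\chi=4\phi>\phi^2$ on $J$, so that no relaxed minimizer is a measurable policy. It remains to prove this assertion.

\textbf{Step 1: coefficients.} First take the data~\eqref{eq:data}. Put $\rho=1/50$, $\omega=48\rho^3$ and $h=\ell H=m_1+4m_2$. Consider states that do not depend on $x$ and have $u_\rmK=-V$ and $u_e=0$ for $e\ne\rmK$. By~\eqref{eq:uzero}, each $F_j(X_0)$ is tangent to this subspace. We use the coordinates $(s,k,i,V)$ on it, omitting $p_\rmR$, which does not enter~\eqref{eq:m}. Thus $X_0=(48\rho,\rho,\rho,0)$.

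On this subspace $\theta_\rmI=1$, $Z_\rmI=i$, $Z_\rmK=z:=k(1+\phi-24iV)$ and $\theta_\rmS=1+zV$. Hence~\eqref{eq:m} equals
\[
z(s-48i)-si+sVz(z-i)+\psi(s+2i)-90\rho(k-i).
\]
At $X_0$ we read off $g=q_0=0$, $q_1=q_2=\omega$, $m_3=1$, and
\begin{align*}
Dh&=\rho\,(ds-48\,di)+5\omega\,dV,\\
Dm_0&=-96\rho\,di-90\rho\,(dk-di),\\
Dm_3&=ds+2\,di.
\end{align*}
By~\eqref{eq:fbode}, the fields at $X_0$ are
\begin{align*}
F_0&=(-96\rho^2,\,-66\rho^2,\,-18\rho^2,\,0),\\
H&=(-48\rho^2,\,24\rho^2,\,24\rho^2,\,-3),\\
F_3&=(-48\rho,\,49\rho,\,-\rho,\,0).
\end{align*}
Therefore, at $X_0$,
\begin{equation}\label{eq:coef}
\begin{gathered}
Dh\,F_0=16\omega,\qquad Dh\,H=-25\omega-15\omega,\\
Dm_0\,H=-48\omega,\qquad Dh\,F_3=Dm_3\,H=0,\\
\ell[F_0,H]=64\omega,\qquad\ell[F_3,H]=0.
\end{gathered}
\end{equation}
The two terms of $Dh\,H$ come from the $p$ part and the $u$ part of $H$. For the other data allowed in the theorem, the quantities in~\eqref{eq:coef} and the numbers $g$, $q_j$, $m_3(X_0)$ change by $O(\delta T)$.

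\textbf{Step 2: curvature of $\Sigma$.} We have
\[
F_\nu=F_0+\phi H+\psi F_3+(\chi-4\phi)F_2 .
\]
So for any relaxed policy,~\eqref{eq:bracket} gives
\begin{equation}\label{eq:dSigma}
\begin{aligned}
\dot\Sigma={}&-h(X)+Y[F_0,H]+\psi\,Y[F_3,H]\\
&+(\chi-4\phi)\,Y[F_2,H],
\end{aligned}
\end{equation}
with the brackets evaluated at $X(t)$. Suppose that $\chi=4\phi$ and $\psi=\bar\psi$ on an interval. Then $\dot\Sigma$ is Lipschitz there, and a second use of~\eqref{eq:bracket} yields
\begin{align*}
\ddot\Sigma&=-Dh\,F_\nu-\ell[F_0+\bar\psi F_3,H]+O(T)\\
&=-16\omega+40\omega\phi-64\omega+O(T).
\end{align*}
Put $b=40\omega$. For small $\delta$ we obtain, a.e.\ on any such interval,
\begin{equation}\label{eq:curv}
|\ddot\Sigma-b(\phi-2)|\le b/4 .
\end{equation}

\textbf{Step 3: a limiting system.} Suppose the assertion fails. Then it fails for a sequence of instances with $\delta_n\to0$ and relaxed minimizers $\nu_n$. Rescale time to $[0,1]$, and put $\Xi_n(t)=\Sigma_n(T_nt)/(\omega T_n^2)$. Since $g=O(\delta_nT_n)$, Lemma~\ref{lem:expand} and~\eqref{eq:dSigma} show that the $\Xi_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\Xi_n\to\Xi$ uniformly and the rescaled policies converge weakly to some $(\phi,\chi,\psi)$.

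By Lemma~\ref{lem:expand}, the rescaled functions $(\sigma_{2,n}-c_n)/(\omega T_n^2)$ converge uniformly to
\[
(1-t)\int_t^1\big(\phi+\tfrac12\chi\big)dt'+\frac12\int_0^t(1-t')(\phi+\chi)\,dt'.
\]
If $\phi\not\equiv0$, this limit is positive on $[0,1]$. In that case $\sigma_{2,n}>c_n$ everywhere and $\chi_n=4\phi_n$ for large $n$. If $\phi\equiv0$, the nonnegative rescaled functions $\phi_n$ and $\chi_n$ tend to $0$ in $L^1$. In both cases $\chi_n-4\phi_n\to0$ in $L^1[0,1]$.

Let $\Phi(t)=\int_0^t\phi$. By~\eqref{eq:Xexp} and~\eqref{eq:coef}, $h(X_n(T_nt))/(\omega T_n)$ converges to
\[
16t-25\Phi(t)+15(\Phi(1)-\Phi(t)).
\]
By~\eqref{eq:Yexp} and~\eqref{eq:coef}, the bracket terms of~\eqref{eq:dSigma}, divided by $\omega T_n$, converge in $L^1[0,1]$ to $64(1-t)$. Also $\Sigma_n(T_n)=3U_n(T_n)+o(T_n^2)$. Hence
\begin{equation}\label{eq:limit}
\begin{aligned}
\Xi'(t)&=40\Phi(t)-80t+64-15\Phi(1),\\
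\Xi(1)&=15\int_0^1(1-t)\phi\,dt.
\end{aligned}
\end{equation}
Comparison with $(0,0)$ and $(4,16)$ in~\eqref{eq:max} gives
\[
\Sigma_n\phi_n+(\sigma_{2,n}-c_n)(\chi_n-4\phi_n)\ge4\max\{\Sigma_n,0\}.
\]
In the limit, $\int\Xi\phi\ge4\int\max\{\Xi,0\}$. So $\phi=4$ a.e.\ on $\{\Xi>0\}$ and $\phi=0$ a.e.\ on $\{\Xi<0\}$.

\textbf{Step 4: solving the limiting system.} As $\Xi''=40(\phi-2)$, the function $\Xi$ is strictly convex where it is positive and strictly concave where it is negative. It therefore vanishes between any two of its zeros.

If $\phi\equiv0$, then $\Xi(1)=0$ and $\Xi'(1)=-16$. Thus $\Xi>0$ just before $1$, which forces $\phi=4$ there, a contradiction. So $\phi\not\equiv0$ and $\Xi(1)>0$.

Next, $\Xi'(0)=64-15\Phi(1)\ge4$. If $\Xi(0)\ge0$, convexity keeps $\Xi$ positive on $(0,1]$, and $\phi\equiv4$. Then~\eqref{eq:limit} gives $\Xi(1)=30$ and $\Xi'=80t+4$, whence $\Xi(0)=-14$, a contradiction. So $\Xi(0)<0$.

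The zero set of $\Xi$ is thus $J^\circ=[1-a_2,1-a_1]$ with $0<a_1\le a_2<1$. We have $\phi=0$ before it and $\phi=4$ after it. Suppose $a_1=a_2=a$. Then $\Xi(1)=30a^2$ and $\Xi'(1-a)=20a-16$. Taylor's formula on $[1-a,1]$ gives
\[
30a^2=(20a-16)a+40a^2,
\]
so $a=8/15$. But then $\Xi'(1-a)<0$, although $\Xi>0$ on $(1-a,1]$. We conclude that $a_1<a_2$. On $J^\circ$ we have $\Xi''=0$, that is, $\phi=2$.

\textbf{Step 5: back to positive horizons.} For large $n$, Step~3 gives $\sigma_{2,n}>c_n$ on $[0,T_n]$, and Lemma~\ref{lem:expand} gives $\sigma_{3,n}>2c_n\bar\psi$ on $T_nJ^\circ$. So~\eqref{eq:curv} holds on $T_nJ^\circ$. There $\Sigma_n$ is strictly convex where positive and strictly concave where negative, so its zero set in $T_nJ^\circ$ is connected.

If this set has at most one point, then on $T_nJ^\circ$ the reward $\phi_n$ takes values in $\{0,4\}$ and has at most one jump. No subsequence of such functions converges weakly to $2$ after rescaling. So for large $n$ the zero set is an interval $J$ of positive length. On it $\ddot\Sigma_n=0$, and~\eqref{eq:curv} gives $|\phi_n-2|\le\frac14$. This contradicts the choice of $\nu_n$.
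\end{proof}

\begin{remark}
Steps~3 and~4 also identify the relaxed optimum as $\delta\to0$. The conditions $\Xi'(1-a_2)=0$ and $\Xi(1)=40a_1^2$ read $50a_2=16+30a_1$ and $3a_2^2=5a_1^2$. In the limit, the principal pays nothing until about $0.402\,T$ and pays the maximal reward after about $0.537\,T$. In between she alternates infinitely fast between the two, spending half of the time on each.
\end{remark}

\subsection{The Loss of Regular Policies}
By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:relax}(a), $\cJ_0$ has a minimizer in each $\bLambda_L$. We now determine what this restriction costs. We write $\TV_J$ for total variation on $J$, and $\TV=\TV_{[0,T]}$.

\begin{theorem}[Sharp loss]\label{thm:loss}
Fix $T$, $c$ and the data as in Theorem~\ref{thm:chatter}. There are $\kappa_1,\kappa_2>0$, depending on this instance, such that for all $L,N\ge1$,
\begin{gather*}
\kappa_1L^{-2/3}\le\min_{\lambda\in\bLambda_L}\cE(\lambda)\le\kappa_2L^{-2/3},\\
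\kappa_1N^{-2}\le\inf_{\TV(\phi)\le N}\cE(\lambda)\le\kappa_2N^{-2}.
\end{gather*}
The infimum is over measurable policies.
\end{theorem}

\begin{proof}
For the lower bounds, let $\lambda_n$ be measurable policies with $\varepsilon_n=\cE(\lambda_n)\to0$. By Theorem~\ref{thm:chatter}, $\varepsilon_n>0$. Along a subsequence, $\nu_n=(\phi_n,\phi_n^2,\psi_n)$ converges weakly to some $\nu^*$. It is a relaxed minimizer, because $\cJ$ is weakly lower semicontinuous. Let $J=[t_1,t_2]$ be its interval from Theorem~\ref{thm:chatter}. On $J$ we have $\chi^*=4\phi^*$ and $\psi^*=\bar\psi$.

\textbf{Step 1: intermediate rewards are rare.} Let $\tilde\nu_n=(\phi_n,4\phi_n,\bar\psi)$ on $J$ and $\tilde\nu_n=\nu_n$ elsewhere. Any sequence chosen from the segments $[\nu_n,\tilde\nu_n]$ converges weakly to $\nu^*$. By Lemma~\ref{lem:relax}(a), there is $\kappa>0$ such that, for large $n$, we have $\sigma_2-c\ge\kappa$ and $\sigma_3\ge2c\bar\psi$ on $J$ along the whole segment. Integrating~\eqref{eq:grad}, we get $\cJ(\nu_n)-\cJ(\tilde\nu_n)\ge\kappa\int_J\phi_n(4-\phi_n)$. Hence
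\begin{equation}\label{eq:rare}
\int_J\phi_n(4-\phi_n)\,dt\le\frac{\varepsilon_n}{\kappa},\qquad
\cJ(\tilde\nu_n)\le\cJ^*+\varepsilon_n .
\end{equation}

\textbf{Step 2: local averaging.} We drop the index $n$ and put $\tau=(64\varepsilon/(b|J|))^{1/2}$, which tends to $0$. Define
\[
\zeta(t)=\sum_{y\in\{-\tau,\tau\}}\mathbf 1_{\{t\in J,\ t+y\in J\}}\big(\phi(t+y)-\phi(t)\big).
\]
For $0\le r\le\frac1{32}$, the number $\phi(t)+r\zeta(t)$ is a convex combination of values of $\phi$. So $\nu^r=\tilde\nu+r(\zeta,4\zeta,0)$ is a relaxed policy, with $\chi^r=4\phi^r$ and $\psi^r=\bar\psi$ on $J$. Write $\nabla G(t)=G(t+\tau)-G(t)$ and $d=\phi-2$. For continuous $G:[0,T]\to\mathbb R$,
\begin{equation}\label{eq:parts}
\int_0^T G\zeta\,dt=-\int_{t_1}^{t_2-\tau}\nabla G\,\nabla d\,dt.
\end{equation}
Since $|\zeta|\le8$, this shows that $\zeta\rightharpoonup0$. Hence $\nu^r\rightharpoonup\nu^*$ as $n\to\infty$, uniformly in $r$. On $J$, formula~\eqref{eq:dSigma} expresses $\dot\Sigma^r$ and $\dot\Sigma^*=0$ by the same Lipschitz function of the state and the adjoint. Lemma~\ref{lem:relax}(a) therefore gives $\sup_J|\dot\Sigma^r|\to0$, uniformly in $r$.

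By~\eqref{eq:grad}, $-\frac{d}{dr}\cJ(\nu^r)=\int\Sigma^r\zeta$. Apply~\eqref{eq:parts} and move the remaining difference from $d$ onto $\Sigma^r$. The two boundary terms are together at most $4\tau^2\sup_J|\dot\Sigma^r|=o(\tau^2)$ in absolute value. So, up to $o(\tau^2)$, the derivative $-\frac{d}{dr}\cJ(\nu^r)$ equals
\begin{equation}\label{eq:second}
\int_{t_1+\tau}^{t_2-\tau}\int_{-\tau}^{\tau}(\tau-|y|)\,d(t)\,\ddot\Sigma^r(t+y)\,dy\,dt .
\end{equation}
As $|r\zeta|\le\frac14$, estimate~\eqref{eq:curv} gives $|\ddot\Sigma^r-bd|\le b/2$ on $J$. Using $|d|\le2$ and $d^2=4-\phi(4-\phi)$, we obtain
\begin{equation}\label{eq:pointwise}
\begin{aligned}
b^{-1}d(t)\ddot\Sigma^r(t+y)\ge{}&3-\phi(t)(4-\phi(t))\\
&-2|\phi(t+y)-\phi(t)|.
\end{aligned}
\end{equation}

\textbf{Step 3: many switches are needed.} Let $\Gamma(a)=a^2(6-a)/8$. On $[0,4]$,
\[
\Gamma'(a)=\tfrac38a(4-a),\qquad|a-\Gamma(a)|\le\tfrac14a(4-a).
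\]
For $|y|\le\tau$, it follows from~\eqref{eq:rare} that
\[
\int_{t_1+\tau}^{t_2-\tau}|\phi(t+y)-\phi(t)|\,dt\le\tau\,\TV_J(\Gamma\circ\phi)+\frac{\varepsilon}{2\kappa}.
\]
Combining this with~\eqref{eq:rare},~\eqref{eq:second} and~\eqref{eq:pointwise} gives, uniformly in $r$,
\[
-\tfrac{d}{dr}\cJ(\nu^r)\ge b\tau^2\big(3|J|-2\tau\,\TV_J(\Gamma\circ\phi)-o(1)\big).
\]
Suppose that $n$ is large and $\tau\,\TV_J(\Gamma\circ\phi)\le|J|/2$. Then the right-hand side is at least $b\tau^2|J|=64\varepsilon$. Integration over $r$ yields $\cJ(\nu^{1/32})\le\cJ^*-\varepsilon$, which is impossible. Thus, for some $\kappa'>0$ and all large $n$,
\begin{equation}\label{eq:many}
\TV_J(\Gamma\circ\phi_n)\ge\kappa'\varepsilon_n^{-1/2}.
\end{equation}

\textbf{Step 4: lower bounds.} If the first lower bound failed, we could choose $\lambda_n\in\bLambda_{L_n}$ with $L_n\ge1$ and $\varepsilon_nL_n^{2/3}\to0$. Steps~1 to~3 apply to this sequence. The chain rule and~\eqref{eq:rare} give
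\[
\TV_J(\Gamma\circ\phi_n)\le\tfrac38L_n\int_J\phi_n(4-\phi_n)\le\frac{3L_n\varepsilon_n}{8\kappa}.
\]
By~\eqref{eq:many}, $L_n\varepsilon_n^{3/2}$ stays away from $0$ along a subsequence, a contradiction. The second lower bound follows in the same way from~\eqref{eq:many} and $\TV_J(\Gamma\circ\phi_n)\le\frac32\TV(\phi_n)$.

\textbf{Step 5: upper bounds.} Let $\nu^*$ be a relaxed minimizer. Then $\chi^*=4\phi^*$ on $[0,T]$ and $\psi^*$ is Lipschitz. Divide $[0,T]$ into $n$ equal blocks. On each block, replace $\phi^*$ by a single pulse of height $4$ with the same integral and the same first moment. The pulse fits in the block because $0\le\phi^*\le4$. The resulting reward $\phi_n$ satisfies $\phi_n^2=4\phi_n$ and $\TV(\phi_n)\le8n$.

On the segment from $\nu^*$ to $(\phi_n,4\phi_n,\psi^*)$ we have $\chi=4\phi$ and $\psi=\psi^*$. By~\eqref{eq:dSigma}, $\dot\Sigma$ is Lipschitz, uniformly along the segment and in $n$. So on each block $\Sigma$ is within $C'n^{-2}$ of an affine function, where $C'$ denotes constants depending on the instance. Affine functions integrate to zero against $\phi_n-\phi^*$ on each block. Hence~\eqref{eq:grad} gives $\cE(\phi_n,\psi^*)\le C'n^{-2}$. The choice $n=\lfloor N/8\rfloor$ proves the second upper bound for $N\ge8$.

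Finally, extend $\phi_n$ by zero and take its moving average over windows of length $4/L$. This reward is $L$-Lipschitz and lies within $32n/L$ of $\phi_n$ in $L^1$. By~\eqref{eq:grad}, $\cJ_0$ is Lipschitz for the $L^1$ distance. For large $L$ we thus obtain a policy in $\bLambda_L$ with loss at most $C'(n^{-2}+n/L)$, and we take $n=\lceil L^{1/3}\rceil$. The remaining values of $L$ and $N$ are covered by enlarging $\kappa_2$.
\end{proof}

\begin{remark}
A reward with $n$ constant pieces has variation at most $4n$. In the example, loss $\varepsilon$ therefore requires $\Omega(\varepsilon^{-1/2})$ pieces, however they are placed, and a Lipschitz reward needs slope $\Omega(\varepsilon^{-3/2})$. These rates are for a fixed instance, and the losses are small in absolute terms: by~\eqref{eq:grad} and Lemma~\ref{lem:expand}, the whole effect of the reward on $\cJ_0$ in this example is $O(T^3)$. The set of data in Theorem~\ref{thm:chatter} shrinks with $T$, whereas Theorem~\ref{thm:threshold} fixes the data first, so the two results are consistent.
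\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
We examined how far the short-time existence theorem of~\cite{LD} carries over from the agents to a single principal. Under Assumption~\ref{assu} and on sufficiently short horizons, it carries over with uniqueness when $c\ge C_0T^2$. For data with $g\ne0$, existence is decided by the threshold $\gamma^*T^2+O(T^3)$. Near $g=0$ with cheap regulation, an optimal policy can fail to exist in any class between the Lipschitz and the measurable policies, and a slope limit $L$ can cost $\Theta(L^{-2/3})$. We have not treated long horizons or a binding cap on communication. It also remains open whether some instance loses more than order $L^{-2/3}$.

\section*{Appendix}
\subsection{Proof of Lemma~\ref{lem:ggne}}
Put $(\mathcal G\xi)(t)=\big(\int_0^t\xi^p,\,-\int_t^T\xi^u\big)$. Equation~\eqref{eq:X} is the fixed point problem $X=X_0+\mathcal GF_\nu(X)$. For small $T$ this map sends $C([0,T];\mathcal B)$ into itself, and it has Lipschitz constant $CT\le\frac12$. The linear equation~\eqref{eq:Y} is treated in the same way, with the two directions of integration exchanged. This gives existence, uniqueness and the $O(T)$ bounds.

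Fix a measurable policy and Borel aggregates $Z$ with values in $[0,\bar A]$. Let $\mathcal H_e(\alpha)=f(e,\alpha)+(Q(\alpha)u)_e$. For each agent, the equation $\dot u_e=-\min_{[0,\bar A]}\mathcal H_e$, $u(T)=0$, has a right-hand side that is globally Lipschitz in $u$. Its unique solution is $O(T)$ and Borel in $x$. For a control $\alpha$ with state law $p$, differentiating $p\cdot u$ shows that the expected cost is
\[
p_0\cdot u(0)+\int_0^T\sum_ep_e\big[\mathcal H_e(\alpha_e)-\min\mathcal H_e\big]dt.
\]
Each $\mathcal H_e$ is strictly convex. Its unconstrained minimizer $\theta_e$ is given by the formulas in~\eqref{eq:theta} and equals $1+\phi\mathbf 1_{\{e=\rmK\}}+O(T)$, which lies in $(0,\bar A)$. So $\alpha$ is optimal if and only if $\alpha_ep_e=\theta_ep_e$ for all $e$ and a.e.\ $t$.

In a GGNE this holds for every agent. By Fubini's theorem, for a.e.\ $t$ the identity $Z_e=W(\theta_ep_e)$ holds at every $x$. The pair $(p,u)$ is Lipschitz in time, uniformly in $x$, and stays in $\mathcal B$. It is therefore the solution of~\eqref{eq:X}.

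Conversely, let $(p,u)$ solve~\eqref{eq:X}, so that $0<\theta_e<\bar A$. Total mass is conserved, because the rows of $Q$ sum to zero. Let $\pi(t)=\sup_{x,e}\max\{-p_e^x(t),0\}$. The off-diagonal entries of $Q$ are bounded and are at least $-C\pi$. Hence $\dot p_e^x\ge-C\pi$ whenever $p_e^x<0$, and $\pi(t)\le C\int_0^t\pi$. Gr\"onwall's inequality gives $\pi=0$. So $p$ is a flow of probability vectors and $Z$ takes values in $[0,\bar A]$. By the optimality criterion above, $\theta$ is a GGNE. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:relax}}
(a) The contraction property gives
\begin{equation}\label{eq:stab}
\|X'-X\|_\infty\le2\,\big\|\mathcal G\big(F_{\nu'}(X)-F_\nu(X)\big)\big\|_\infty .
\end{equation}
Let $a_n\rightharpoonup0$ be uniformly bounded scalar functions, and let $G$ be continuous on $[0,T]$ with values in a Banach space. Then $\int_0^ta_nG\to0$ uniformly in $t$, as one sees by approximating $G$ uniformly by step functions. With $G=F_j(X)$, this and~\eqref{eq:stab} give $X_n\to X$. The same argument for~\eqref{eq:Y}, with $G=Y\,DF_j(X)$, gives $Y_n\to Y$.

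(b) By~\eqref{eq:stab}, $\|X'-X\|_\infty\le C\|\nu'-\nu\|_{L^1}$. Likewise,
\[
\|Y'-Y\|_\infty\le C\|Y\|_\infty\big(T\|X'-X\|_\infty+\|\nu'-\nu\|_{L^1}\big).
\]
Since $Y=O(T)$, the claim follows.

(c) The fixed point $X^r$ is $C^1$ in $r$ by the implicit function theorem. Its derivative $\xi$ satisfies $\xi^p(0)=0$, $\xi^u(T)=0$ and
\[
\dot\xi=DF_{\nu^r}(X^r)\xi+\sum_{j=1}^3(\nu'-\nu)_jF_j(X^r).
\]
Hence $\frac{d}{dt}(Y^r\xi)=-\ell\xi+\sum_j(\nu'-\nu)_j\sigma_j^r$. The boundary conditions make $Y^r\xi$ vanish at $0$ and at $T$. Integration over $[0,T]$ gives~\eqref{eq:grad}.

(d) The relaxed policies form a bounded closed convex subset of $L^2$, and $\cJ$ is weakly lower semicontinuous on it by (a). So a minimizer exists. At a minimizer,~\eqref{eq:grad} with $r=0$ is nonpositive for every $\nu'$. Taking $\nu'$ constant on an arbitrary measurable set and equal to $\nu$ elsewhere gives the pointwise conditions.

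It remains to show that $\cJ^*\le\cJ(\nu)$ for every relaxed $\nu$. By (c), $\cJ$ is continuous in $L^1$, so we may assume that $\nu$ is piecewise constant. A value $(\phi,\chi)$ with $\phi>0$ is a convex combination of $(0,0)$ and $(a,a^2)$, where $a=\chi/\phi\le\bar\phi$ carries the weight $\phi^2/\chi$. Alternate rapidly between the rewards $0$ and $a$ in these proportions, and leave $\psi$ unchanged. This gives measurable policies converging weakly to $\nu$, and their costs converge to $\cJ(\nu)$ by (a). Each of them is an $L^1$ limit of policies in $\bLambda$. \hfill$\square$

\end{document}
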